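# Counting the Shared Sources in Two-View Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-view independent component analysis (ICA) with shared and individual sources, the data distribution determines the number $c$ of shared sources. We ask up to which noise level a sample determines it exactly, when $c$, the dimension and the sample size are proportional. For two views of equal dimension we find an explicit threshold. Below it, the largest spacing of the sample canonical correlations reveals $c$. Above it, the laws of these correlations under $c$ and $c+1$ shared sources are contiguous, for all source distributions with bounded moments. The threshold is minimax among rules that are invariant to the mixing matrices. The main tool is a dimension-free bound on the Kullback–Leibler divergence between the singular value laws of two noisy matrices of arbitrary rank.

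## 1 Introduction

Multi-view ICA separates latent sources from several paired datasets. In the ShIndICA model of Pandeva and Forré (2023), each view mixes sources common to all views with sources of its own, and Gaussian noise enters before the mixing. They prove that the number $c$ of shared sources is identifiable, and they observe that the mixing matrices are estimated best when $c$ is specified correctly.

In their model selection simulations, half of the sources are shared. The sharp theory of canonical correlation analysis (CCA) does not cover this regime, since it treats a bounded number of shared directions against a background of pure noise. Here one more shared source must be detected against a background shaped by all the others.

**Summary.** Because the model has a single noise level, the sample canonical correlations form a shared bulk and an individual bulk. These merge as the noise grows. After they merge, the fine structure of the spectrum might still encode $c$. We prove that it does not.

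**Contributions.**

1. We compute the threshold for exact recovery of $c$ and give a tuning-free rule that attains it.
2. We prove contiguity above the threshold, for non-Gaussian as well as Gaussian sources.
3. We prove a general information inequality for singular values, which also applies to rank estimation in signal-plus-noise matrices.

## 2 Problem Formalization

We observe $N$ samples of two $k$-dimensional views,
$$X_d=A_dZ_d,\qquad Z_d=S_d+\sigma\Gamma_d\in\mathbb R^{k\times N},\qquad d=1,2,\tag{1}$$
under the following assumptions.

1. The matrices $A_d$ are invertible and unknown.
2. The first $c$ rows of $S_1$ and $S_2$ coincide.
3. The entries of the $2k-c$ distinct source rows are independent, with mean $0$, variance $1$ and $\mathbb E|s|^p\le C_p$ for every $p$. Their laws may differ and may depend on $N$. The constants $C_p$ are fixed and large enough to admit the Gaussian and Laplace laws.
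4. The $\Gamma_d$ are standard Gaussian matrices, independent of each other and of the sources, and $\sigma>0$ is fixed.
5. As $N\to\infty$, we have $k/N\to\gamma$ and $c/N\to\alpha$, with $0<\alpha<\gamma<1/2$.

The two noisy copies of a shared source have correlation $\rho=1/(1+\sigma^2)$. The sample canonical correlations $r_1\ge\dots\ge r_k$ are the cosines of the principal angles between the row spaces of $X_1$ and $X_2$.

Let $\mathbb P$ denote the model (1). Let $\mathbb P^+$ denote the model with $c+1$ shared sources, obtained by replacing row $c+1$ of $S_1$ with row $c+1$ of $S_2$. "With high probability" means with probability tending to one.

## 3 Recoverability Results

Define
$$\Delta(\rho)=(1-\alpha)^2\rho^2-\inf_{0<x<1}\left[\frac{(\gamma-\alpha)(1-\alpha\rho^2)^2}{(1-\gamma)\,x}+\alpha(1-\rho^2)^2\frac{1+x}{(1-x)^2}\right].\tag{2}$$
This function is continuous and strictly increasing on $(0,1)$. It is negative near $0$ and positive near $1$. Let $\rho_*$ be its zero, and put $\sigma_*=(1/\rho_*-1)^{1/2}$. Our main result is proved in Appendix C.

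**Theorem 3.1.** *Under assumptions 1–5, the following hold.*

1. *If $\sigma<\sigma_*$, then $\hat c_{\rm gap}=\arg\max_{1\le j<k}(r_j-r_{j+1})$ equals $c$ with high probability.*
2. *If $\sigma>\sigma_*$, the laws of $(r_1,\dots,r_k)$ under $\mathbb P$ and $\mathbb P^+$ are mutually contiguous. Moreover, there is $\varepsilon=\varepsilon(\gamma,\alpha,\sigma)>0$ such that every rule $\hat c$ based on $(r_1,\dots,r_k)$ satisfies*
$$\liminf_{N\to\infty}\big[\mathbb P(\hat c\ne c)+\mathbb P^+(\hat c\ne c+1)\big]\ge\varepsilon,\tag{3}$$
*even if it knows $\sigma$ and the source laws.*

Call a rule *invariant* if it is unchanged under $(X_1,X_2)\mapsto(B_1X_1,B_2X_2)$ for all invertible $B_1,B_2$. Such a rule may use statistics of any order. Examples are rules computed from the sources obtained by whitening and then exactly maximizing an ICA objective.

**Corollary 3.2.** *If $\sigma>\sigma_*$, there is a sequence of non-Gaussian source laws satisfying assumption 3 for which (3) holds for every invariant rule.*

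Part 1 of the theorem holds along every sequence of source laws, and hence uniformly over them. Thus $\sigma_*$ is the minimax threshold among invariant rules. The laws in the corollary approach the Gaussian law, whereas the theorem also covers fixed laws such as the Laplace.

## 4 Joint Law of the Singular Values

Throughout, $W$ and $W'$ are independent square matrices with i.i.d. standard Gaussian entries. For $a\in[0,\infty)^n$, let $\mathcal L_T(a)$ be the joint law of the singular values of $\operatorname{diag}(a)+\sqrt{T/n}\,W$. Put
$$\nu_a=\frac1{2n}\sum_{j}(\delta_{a_j}+\delta_{-a_j}),\qquad F(w,\zeta)=t\int\frac{\nu_a(dy)}{(y-w)^2+\zeta}.$$
For $t,L,\delta>0$, consider the condition
$$\max_j a_j\le L-\delta,\qquad F(w,\delta)\ge1\quad\text{for all }|w|\le L.\tag{4}$$
It expresses that noise of variance $t/n$ closes every gap in the spectrum.

**Theorem 4.1.** *Suppose that every point of the segment from $a$ to $a'$ satisfies (4). Then, for every $T>t$,*
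$$\mathrm{KL}\big(\mathcal L_T(a)\,\|\,\mathcal L_T(a')\big)\le\frac{C(t,L,\delta)}{T-t}\,\|a-a'\|_1^2 .$$

The proof is in Appendix B. The divergence between the noisy matrices themselves is $n\|a-a'\|_2^2/(2T)$. When one singular value is moved, passing to the spectrum therefore removes the entire factor $n$, with no logarithmic loss.

**Corollary 4.2.** *Let $Y=\theta UV^\top+W/\sqrt n$, where $U,V$ are independent uniformly distributed $n\times c$ orthonormal frames and $c/n\to\alpha\in(0,1)$. If*
$$0<\theta^2<\min_{0<x<1}\left[\frac{1-\alpha}{x}+\alpha\frac{1+x}{(1-x)^2}\right],$$
*then the laws of $Y$ for ranks $c$ and $c+1$ have bounded divergence. No test based on $Y$ distinguishes them with vanishing error.*

## 5 Model Selection

The rule $\hat c_{\rm gap}$ needs one CCA and no knowledge of $\sigma$. For $k=100$, $c=50$ and $N=1000$, the training dimensions used by Pandeva and Forré, formula (2) gives $\sigma_*\approx0.97$. Setting $\alpha=0$ in (2) recovers the finite-rank threshold $\rho^2=\gamma/(1-\gamma)$, which would predict $\sigma_*\approx1.41$.

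Pandeva and Forré select $c$ by minimizing a normalized reconstruction error on test data. This criterion is not suited to exact counting even if the true unmixing matrices are supplied. In that idealized case, the score of a candidate $m\le c$ is $(e_1+\dots+e_m)/m$, where the $e_j$ are i.i.d. scaled $\chi^2$ variables. By the cycle lemma (Spitzer, 1956), almost surely exactly one cyclic shift of $(e_1,\dots,e_c)$ has its smallest running average at $m=c$. If all candidates are tried, $c$ is therefore selected with probability at most $1/c$, at every sample size.

## 6 Related Work

Placing Gaussian noise on the sources follows Richard et al. (2020). This choice is what allows our lower bound to cover non-Gaussian sources.

The limiting distribution of sample canonical correlations goes back to Wachter (1980), and Zhang (2023) gives its equation for population correlations of arbitrary rank. We rederive the case we need in a form that exposes the support. For bounded rank, the outlier transition was established by Bao et al. (2019) and extended by Ma and Yang (2021) and Bykhovskaya and Gorin (2023). Our proof of Theorem 3.1(1) uses the deformation idea behind exact separation (Bai and Silverstein, 1999).

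The closest lower bound is due to Johnstone and Onatski (2020), building on Onatski et al. (2013). They prove contiguity of rank zero and subcritical rank one in Gaussian CCA, using a contour integral for rank-one likelihood ratios. We know of no sharp lower bound when both ranks are proportional to the dimension.

Exact eigenpair densities for deformed Gaussian matrices are used by Fyodorov et al. (2026) and Osman (2026) to study eigenvector statistics. We combine a density of this kind with the angular Gaussian envelope for Bingham distributions of Kent et al. (2018). Our argument never evaluates the determinant in the density and uses only its degree as a polynomial. This gives a bound summed over the whole spectrum, edges included.

## 7 Discussion

For two views, the canonical correlations determine the number of shared sources when their bulks are separated, and fail to do so when the bulks overlap. The result concerns exact recovery and does not preclude approximate counts.

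We have not treated $\sigma=\sigma_*$, unequal dimensions, more than two views, or non-invariant rules. It also remains open how far higher-order statistics can pass $\sigma_*$ for a fixed, strongly non-Gaussian source law.

## Appendix A: Cited Results

**Theorem A.1 (Strong convergence).** *Take finitely many independent matrices with dimensions proportional to $N$ and entries as in assumption 3, scaled by $N^{-1/2}$. Consider a self-adjoint polynomial in these matrices, their transposes, and projections onto initial coordinate blocks of proportional size. In probability, its spectral distribution converges to a law that does not depend on the entry laws, and its spectrum converges in Hausdorff distance to the support of that law.*

The Gaussian case follows from Fan et al. (2021, Section 4.2). For general entries, moments converge by Anderson et al. (2010, Theorem 5.4.5). Spectra of linear pencils approach their Gaussian counterparts by Brailovskaya and van Handel (2024, Section 2.2.1), and linearization (Haagerup and Thorbjørnsen, 2005) passes from pencils to polynomials. By polynomial approximation, the theorem also covers square roots, and inverses of well-conditioned matrices.

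Write $G_\nu(z)=\int\nu(dy)/(z-y)$, and let $\mathrm{sc}_T$ be the semicircle law of variance $T$.

**Theorem A.2 (Biane, 1997).** *Let $\nu$ be a compactly supported probability measure, let $\mu=\nu\boxplus\mathrm{sc}_T$, and put*
$$U=\Big\{w\in\mathbb R:\ T\int(y-w)^{-2}\nu(dy)>1\Big\}.$$
*The map $\omega(z)=z-TG_\mu(z)$ is conformal on $\mathbb C^+$, satisfies $G_\mu=G_\nu\circ\omega$, and extends continuously to $\mathbb R$. There $\operatorname{Re}\omega$ is an increasing homeomorphism, and $\operatorname{Im}\omega(x)>0$ exactly when $\operatorname{Re}\omega(x)\in U$. Moreover, $\operatorname{supp}\nu\subset\overline U$.*

If the symmetrized singular value distribution of an $n\times n$ matrix $B$ tends to $\nu$, and $W$ is independent of $B$, then that of $B+\sqrt{T/n}\,W$ tends to $\nu\boxplus\mathrm{sc}_T$ (Dozier and Silverstein, 2007).

**Theorem A.3 (Carbery and Wright, 2001).** *A nonzero polynomial $Q$ of degree at most four in a nondegenerate Gaussian vector satisfies $\Pr\big(|Q|\le\epsilon(\mathbb EQ^2)^{1/2}\big)\le C\epsilon^{1/4}$, with $C$ absolute.*

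## Appendix B: Singular Value Laws

In this appendix, $C$ denotes constants depending only on $t,L,\delta$.

**Lemma B.1.** *Let $a$ satisfy (4), and let $u_i,v_i$ be the left and right singular vectors of $Y=A+\sqrt{t/n}\,W$, where $A=\operatorname{diag}(a)$. For every coordinate $j$,*
$$\mathbb E\sum_{i=1}^n u_i(j)^2v_i(j)^2\le C/n .$$

*Proof.* We may assume that $n$ is large.

**1. An exact density.** Almost surely, $u^\top Yv$ has exactly $4n$ critical points $(\pm u_i,\pm v_i)$ on $\mathbb S=S^{n-1}\times S^{n-1}$. Put $b=u^\top Av$. Mark each critical point with its critical value $x$ and with an auxiliary variable
$$w\sim\mathcal N\big((x+b)/2,\ t/(4n)\big).$$
Let $\mathcal M$ be the mean measure of the points $(x,w,u,v)$. Its total mass is $4n$.

At a fixed $(u,v)$, the value, the gradient and the compression $Y_\perp$ of $Y$ to $u^\perp\times v^\perp$ are independent. The density of value and gradient at $(x,0)$ is proportional to
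$$\exp\Big(-\frac n{2t}\big[(x-b)^2+\|Av\|^2+\|Au\|^2-2b^2\big]\Big).$$
The Hessian is $\begin{pmatrix}-xI&Y_\perp\\Y_\perp^\top&-xI\end{pmatrix}$. Its determinant equals, up to sign,
$$Q(u,v)=\det\begin{pmatrix}-xI&Y&u&0\\Y^\top&-xI&0&v\\u^\top&0&0&0\\0&v^\top&0&0\end{pmatrix}.$$
For fixed $x$ and $Y$, this polynomial is homogeneous of degree two in each of $u$ and $v$. Define
$$H_{w,\zeta}(u,v)=\tfrac1t\big(\|Av-wu\|^2+\|Au-wv\|^2+\zeta\|u\|^2+\zeta\|v\|^2\big),\qquad I_w(f)=\int_{\mathbb S}f\,e^{-nH_{w,0}/2}.$$
We apply the Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) and the identity
$$(x-b)^2+(2w-x-b)^2-2b^2=2w^2-4wb+2(w-x)^2.$$
For $\phi\ge0$ they give
$$\mathcal M(\phi)=\kappa_n\,\mathbb E_Y\iint e^{-n(w-x)^2/t}\,I_w(\phi|Q|)\,dx\,dw,\tag{5}$$
where $\kappa_n$ depends only on $n$ and $t$. The expectation over $Y$ is unconditional because $Q$ depends on $Y$ only through $Y_\perp$.

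**2. Comparison with a Gaussian vector.** The quadratic form $H=H_{w,\zeta}$ has eigenvalues $((w\mp a_j)^2+\zeta)/t$, with eigenvectors $(e_j,\pm e_j)$. Suppose that these eigenvalues lie in $[1/C,C]$. Let $(g,h)\sim\mathcal N(0,(nH)^{-1})$, and put $\hat g=g/\|g\|$ and $\hat h=h/\|h\|$. The density of $(\hat g,\hat h)$ at $(u,v)$ is
$$\Big(\frac n{2\pi}\Big)^n(\det H)^{1/2}\iint_{(0,\infty)^2}e^{\ell},\qquad \ell(s,s')=(n-1)\log(ss')-\frac n2H(su,s'v).$$
The Hessian of $\ell$ is at most $-n/C$ everywhere and at least $-Cn$ on $[1/2,3/2]^2$. With $\xi=\nabla\ell(1,1)$, Taylor's formula yields
$$\frac{e^{\ell(1,1)}}{Cn}\le\iint e^\ell\le\frac Cn\,e^{\ell(1,1)+C\|\xi\|^2/n}.\tag{6}$$
For the lower bound, the linear term is removed by symmetry about $(1,1)$ and $\cosh\ge1$. Put
$$D(w,\zeta)=n(2\pi/n)^ne^{n\zeta/t}(\det H_{w,\zeta})^{-1/2}.$$
The lower bound in (6) gives
$$I_w(f)\le C\,D(w,\zeta)\,\mathbb Ef(\hat g,\hat h)\qquad(f\ge0).\tag{7}$$

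Suppose in addition that $F(w,\zeta)=1$. The four Gaussian quadratic forms
$$\|g\|^2,\qquad\|h\|^2,\qquad\langle(g,0),H(g,h)\rangle,\qquad\langle(0,h),H(g,h)\rangle,$$
with $H$ viewed as a matrix, then have mean $1$ and variance at most $C/n$. Hence, with probability at least $3/4$, we have $\|g\|,\|h\|\le2$, and $\|\xi\|\le C\sqrt n$ at $(\hat g,\hat h)$.

Write $\|Q\|^2=\mathbb EQ(g,h)^2$. By Theorem A.3, $|Q(g,h)|\ge\|Q\|/C$ with probability at least $3/4$. Using homogeneity and the upper bound in (6) on the intersection of these two events, we get
$$I_w(|Q|)\ge D(w,\zeta)\,\|Q\|/C.\tag{8}$$
On the other hand, (7) and Hölder's inequality give
$$I_w\big(u(j)^2v(j)^2|Q|\big)\le CD\,\mathbb E\frac{|Q(g,h)|\,g_j^2h_j^2}{\|g\|^4\|h\|^4}\le\frac{CD\|Q\|}{n^2}\le\frac C{n^2}I_w(|Q|).\tag{9}$$

**3. The range in which (9) applies.** Let $w_e\in(L,L+\sqrt t\,]$ solve $F(w_e,0)=1$. Choose $\epsilon>0$ with $2\epsilon(2L+\sqrt t)+\epsilon^2\le\delta^2/2$. We always have $F(w,t)\le1$. Furthermore:

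- if $|w|\le L$, then $F(w,\delta)\ge1$;
- if $L\le|w|\le w_e$, then $F(w,0)\ge1$;
- if $w_e\le|w|\le w_e+\epsilon$, then $F(w,-\delta^2/2)\ge F(w_e,0)=1$.

In the last two cases $|w\mp a_j|\ge\delta$. So for every $|w|\le w_e+\epsilon$, some $\zeta$ meets both requirements of Step 2. By (5) and (9),
$$4\,\mathbb E\sum_iu_i(j)^2v_i(j)^2\le\frac C{n^2}\cdot4n+\mathcal M(|w|>w_e+\epsilon).$$

**4. The remaining mass is exponentially small.** Put $z(\omega)=\omega+tG_{\nu_a}(\omega)$ and $\mathcal A=\begin{pmatrix}0&A\\A&0\end{pmatrix}$. Let $\eta\sim\mathcal N(0,I_{2n})$. The Sudakov–Fernique inequality and completion of the square give
$$\mathbb E\|Y\|\le\mathbb E\max_{f\in\mathbb S}\Big(\tfrac12f^\top\mathcal Af+\sqrt{t/n}\,\eta^\top f\Big)\le w_e+\frac t{2n}\operatorname{tr}(w_e-\mathcal A)^{-1}=z(w_e).$$
By Gaussian concentration, for any fixed $\epsilon'\in(0,1)$ the set $|x|>z(w_e)+\epsilon'$ has exponentially small $\mathcal M$-mass. By the definition of $w$, so does $|w|>C_0$, for a constant $C_0$ independent of $\epsilon'$. The map $(x,w,v)\mapsto(-x,-w,-v)$ preserves $\mathcal M$. It therefore suffices to treat
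$$|x|\le z(w_e)+\epsilon',\qquad w_e+\epsilon\le w\le C_0.$$

Fix $x$ and $Y$, and write $m(w)=e^{-n(w-x)^2/t}I_w(|Q|)$. Take $\zeta=-(w-w_e)^2$ and $\omega=2w-w_e$. Then $(y-w)^2+\zeta=(w_e-y)(\omega-y)$, so (7) applies. Also,
$$e^{-n(w-x)^2/t}D(w,\zeta)=n\Big(\frac{2\pi t}n\Big)^ne^{-n[\Psi(\omega)+\Psi(w_e)]},\qquad \Psi(\omega)=\frac{(\omega-x)^2}{2t}+\int\log(\omega-y)\,\nu_a(dy).$$
We have $t\Psi'=z-x$, $z'(w_e)=0$, and $z''\ge1/C$ on $[w_e,2C_0]$. Consequently
$$t\,[\Psi(\omega)-\Psi(w_e)]\ge(\omega-w_e)^3/C-\epsilon'(\omega-w_e).$$
Since $\omega-w_e\ge2\epsilon$, this is at least $1/C$ once $\epsilon'$ is small.

Let $\|Q\|$ now refer to the Gaussian vector with parameters $(w_e,0)$. The fourth Hermite component of $Q(g,h)$ shows that $\|Q\|$ is at least $1/(Cn^2)$ times the Frobenius norm of the symmetric coefficient tensor of $Q$. Hence $\sup_{\mathbb S}|Q|\le Cn^2\|Q\|$. Applying (7) at $w$ and (8) at $w_e$ gives
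$$m(w)\le Cn^2e^{-n/C}m(w_e).$$
Finally, $|m'|\le Cn\,m$ near $w_e$, so $m(w_e)\le Cn\int m$. Integrating in (5) bounds the remaining mass by $Cn^4e^{-n/C}$. ∎

### B.1 Proof of Theorem 4.1

For $s\in[0,1]$, let $\lambda(s)$ be the ordered singular values of $\operatorname{diag}(a+s(a'-a))+\sqrt{t/n}\,W$. This path is Lipschitz. Almost surely, for almost every $s$, the singular values are simple and nonzero, and
$$\dot\lambda_i=\sum_j(a_j'-a_j)\,u_i(j)v_i(j).$$
Minkowski's inequality and Lemma B.1 give
$$\mathbb E\|\lambda(1)-\lambda(0)\|_2^2\le C\|a-a'\|_1^2/n .$$
By orthogonal invariance of the remaining noise, $\mathcal L_T(a)$ is the mixture $\mathbb E\,\mathcal L_{T-t}(\lambda(0))$. Likewise $\mathcal L_T(a')=\mathbb E\,\mathcal L_{T-t}(\lambda(1))$. Joint convexity and data processing bound the divergence by the mean divergence between two shifted Gaussian matrices, which is
$$\frac n{2(T-t)}\,\mathbb E\|\lambda(1)-\lambda(0)\|_2^2.\qquad∎$$

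### B.2 Additional Results

**Lemma B.2.** *Suppose that $T\int(y-w)^{-2}\nu(dy)>1$ for all $|w|\le L_0$. Then there are $t<T$ and $L,\delta$ with $L-\delta>L_0$ such that the second inequality in (4) holds whenever $\nu_a$ lies in a certain weak neighborhood of $\nu$.*

*Proof.* As $\delta\downarrow0$, the open sets
$$\Big\{w:(T-\delta)\int\frac{\nu(dy)}{(y-w)^2+\delta}>1\Big\}$$
increase and cover $[-L_0,L_0]$. One of them contains $[-L,L]$ for some $L>L_0$. Decrease $\delta$ until $L-\delta>L_0$, and set $t=T-\delta$. The integrands are uniformly bounded and Lipschitz, so the inequality persists near $\nu$. ∎

*Proof of Corollary 4.2.* Lemma B.2 applies with $T=1$, $L_0=|\theta|$ and $\nu=(1-\alpha)\delta_0+\frac\alpha2(\delta_\theta+\delta_{-\theta})$. Theorem 4.1 then bounds the divergence between the singular value laws. Both laws of $Y$ are bi-orthogonally invariant, so the singular values are sufficient. ∎

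## Appendix C: Recoverability Results

Define
$$O=(Z_2Z_2^\top)^{-1/2}Z_2,\qquad Y=\frac{Z_1O^\top}{\sqrt N},\qquad E=\frac{Z_1(I-O^\top O)Z_1^\top}N,\qquad K=E^{-1/2}Y.$$
The $r_j^2$ are the eigenvalues of $(E+YY^\top)^{-1}YY^\top$. Thus $K$ has singular values $r_j/\sqrt{1-r_j^2}$.

The matrix $E$ is a Schur complement of the sample covariance of the stacked matrix $(Z_1;Z_2)$. Since $\sigma>0$ and $2\gamma<1$, that covariance is well conditioned for Gaussian sources, and hence for all sources by Theorem A.1. So there is $m>0$ such that $\operatorname{spec}E\subset[m,1/m]$ with high probability.

### C.1 The Limiting Spectrum

Let $\chi$ be the symmetrized limiting distribution of the $r_j$, and $\mu$ that of the singular values of $K$. The support of $\chi$ is a compact subset of $(-1,1)$. Put $\beta=1-\gamma$ and
$$y(q)=\frac1{1-q^2}+\frac{\alpha\rho^2}{q^2-\rho^2},\qquad R(q)=\frac1q\Big(1-\frac\beta{y(q)}\Big).$$
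Partial fractions give
$$R(q)=\kappa q+\frac{b_0}q+\frac{b_1q}{q^2-\vartheta^2},$$
where
$$\kappa=\frac\beta{1-\alpha\rho^2},\quad\vartheta^2=\frac{(1-\alpha)\rho^2}{1-\alpha\rho^2},\quad b_0=\frac{\gamma-\alpha}{1-\alpha},\quad b_1=\frac{\alpha\beta(1-\rho^2)^2}{(1-\alpha)(1-\alpha\rho^2)^2}.$$
Substituting $q^2=\vartheta^2x$ shows that $\max_{(0,\vartheta)}R'$ has the sign of $\Delta(\rho)$.

**Lemma C.1.** *There is $r_e\in(0,1)$ with the following properties.*

1. *If $\Delta(\rho)>0$, the nonnegative part of $\operatorname{supp}\chi$ is $[0,r_e]$ with one interior open interval removed. That interval has length $\int_0^\vartheta\max(R',0)$.*
2. *If $\Delta(\rho)<0$, then $\chi$ has a continuous density that is positive exactly on $(-r_e,r_e)$.*

*Proof.* **1. The transform.** By Theorem A.1 we may take Gaussian sources. After rescaling rows, $Z_2=\Xi$ and $Z_1=\sqrt\tau P_c\Xi+\Gamma$. Here $\Xi,\Gamma$ are independent standard Gaussian matrices, $P_c$ projects onto the first $c$ coordinates, and $\tau=\rho^2/(1-\rho^2)$. Then
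$$Y=\sqrt\tau P_c(\Xi\Xi^\top/N)^{1/2}+W/\sqrt N,$$
and $NE$ is an independent Wishart matrix with $N-k$ degrees of freedom.

For a sequence of positive semidefinite $k\times k$ matrices $B$, consider the graph of $h(z)=\lim N^{-1}\operatorname{tr}z(z-B)^{-1}$ at large $z$. Three operations act on its points as follows:

- multiplying by $\Xi\Xi^\top/N$ sends $(z,h)$ to $(z(\beta+h),\,h)$;
- passing from $MM^\top$ to $(M+W/\sqrt N)(M+W/\sqrt N)^\top$ sends $(z,h)$ to $((z+h)^2/z,\ h(z+h)/z)$;
- multiplying by $E^{-1}$ sends $(z,h)$ to $(z/(\beta-h),\,h)$.

The second rule is Theorem A.2 with $T=\gamma$. The other two express multiplicativity of the $S$-transform (Mingo and Speicher, 2017). The two factors have transforms $1/(1+\gamma s)$ and $1-2\gamma-\gamma s$, evaluated at $s=h/\gamma-1$.

Take $q<1$ close to $1$ and put $r=R(q)$, so that $\beta=(1-rq)y$. Starting from $B=\tau P_c$, the three rules give
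$$\Big(\tfrac{q^2}{1-q^2},\,q(r-q)y\Big)\mapsto\big(q^2y,\,q(r-q)y\big)\mapsto\big(r^2y,\,r(r-q)y\big)\mapsto\Big(\tfrac{r^2}{1-r^2},\,r(r-q)y\Big).$$
With $x=r/\sqrt{1-r^2}$, this reads
$$\frac{G_\mu(x)}{\sqrt{1-r^2}}=\int\frac{1-s^2}{r-s}\,\chi(ds)=\frac\beta\gamma\,\frac{r-q}{1-rq}.\tag{10}$$

**2. The support.** In the variable $\omega=\kappa q$, the function $R$ has the form $\omega+T'G_{\nu'}(\omega)$ for a three-point law $\nu'$. Theorem A.2 provides an inverse $q(r)$ on $\mathbb C^+$, continuous up to $\mathbb R$. For real $r$, we have $\operatorname{Im}q(r)>0$ exactly when $\operatorname{Re}q(r)$ is a pole of $R$ or a point where $R'<0$.

The derivative $R'$ increases on $(\vartheta,\infty)$, and $R'(1)=1-2\gamma>0$. So it has a single zero $q_e$ there, with $q_e<1$. Put $r_e=R(q_e)<R(1)=1$. The branch used in Step 1 is therefore $q(r)$, and the second equality in (10) extends to $\mathbb C^+$ by analytic continuation.

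The function $1-qR(q)=\beta/y$ vanishes only at $q=\pm1,\pm\rho$, where $|R|\ge1$. Stieltjes inversion thus gives $\chi$ the continuous density
$$\frac\beta{\pi\gamma}\,\frac{\operatorname{Im}q(r)}{|1-rq(r)|^2},\qquad|r|<1.$$
On $(0,\vartheta)$, the function $R'$ is strictly concave and tends to $-\infty$ at both ends. It is positive on one interval if $\Delta>0$, and negative throughout if $\Delta<0$. Both claims follow. ∎

**Lemma C.2.** *Let $\Delta(\rho)<0$, and suppose that $\mu=\nu\boxplus\mathrm{sc}_T$ with $\nu$ symmetric and compactly supported. Then the set $U$ of Theorem A.2 is an open interval containing $\operatorname{supp}\nu$.*

*Proof.* By Lemma C.1 and Theorem A.2, $U=(-w_e,w_e)$ for some $w_e$, and $\operatorname{supp}\nu\subset\overline U$. We must exclude the endpoints.

Put $r=R(q)$ in (10). This expresses $x$ and $G_\mu(x)$ as functions $x(q)$ and $g(q)$ that are analytic near $q_e$ and real on the real axis. Since $R'(q_e)=0$, we have $x'(q_e)=0$. In contrast, $g'(q_e)\neq0$, because
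$$\partial_q\frac{r-q}{1-rq}=-\frac{1-r^2}{(1-rq)^2}.$$
Hence $\omega=x(q)-Tg(q)$ is a real analytic local coordinate taking $q_e$ to $w_e$. The identity $G_\nu(\omega)=g(q)$ holds for $q=q(r)$ with $r\in\mathbb C^+$ near $r_e$. It continues $G_\nu$ analytically across $w_e$, with real values on the real axis. So $\nu$ has no mass near $w_e$, and by symmetry none near $-w_e$. ∎

### C.2 Proof of Theorem 3.1

**1. Exact recovery.** Let $\sigma<\sigma_*$. Keep $S_d$ and $\Gamma_d$ fixed, and let the noise level $s$ range over $[0,\sigma]$. With high probability, the singular values of each $Z_d(s)/\sqrt N$ stay in a fixed compact subset of $(0,\infty)$ for all such $s$. This follows from Theorem A.1 on a finite grid and from $\|\Gamma_d\|=O(\sqrt N)$. The row space projections, and hence all $r_j(s)$, are then Lipschitz in $s$ with a constant independent of $N$.

Put $d(s)=r_c(s)-r_{c+1}(s)$. At $s=0$ we have $r_c=1$. By the min–max principle, $r_{c+1}(0)$ is at most the largest canonical correlation between $S_2$ and the individual rows of $S_1$. This is bounded away from $1$, because the matrix of all $2k-c$ distinct source rows is well conditioned. Thus, with high probability, $d$ is bounded below by a positive constant on a fixed interval $[0,s_0]$.

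For $s\in[s_0,\sigma]$, let $g(s)$ be the gap length in Lemma C.1. It is continuous and positive, so it is bounded below. For each fixed $s$, Theorem A.1 shows that one spacing $r_j-r_{j+1}$ tends to $g(s)$ and that all others tend to zero uniformly. So $d(s)$ is within $o_P(1)$ of $\{0,g(s)\}$.

On a sufficiently fine finite grid from $s_0$ to $\sigma$, the Lipschitz bound prevents $d$ from switching between these alternatives. Therefore $d(\sigma)\to g(\sigma)$ in probability, and $\hat c_{\rm gap}=c$ with high probability.

**2. Contiguity.** Let $\sigma>\sigma_*$. Write
$$Y=M+\sigma\Gamma_1O^\top/\sqrt N,\qquad M=S_1O^\top/\sqrt N.$$
Given $S_1$ and $Z_2$, the matrix $\Gamma_1O^\top$ is standard Gaussian and independent of $\Gamma_1(I-O^\top O)$. It is therefore independent of $(M,E)$, whatever the source laws.

Set $T=\sigma^2\gamma m/2$. Conditionally on $(M,E)$ with $\operatorname{spec}E\subset[m,1/m]$, we can split off isotropic noise:
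$$K\overset d=K_0+\sqrt{T/k}\,W',\qquad K_0=E^{-1/2}M+\Big(\frac{\sigma^2k}NE^{-1}-TI\Big)^{1/2}\frac W{\sqrt k}.$$
Given the vector $a$ of singular values of $K_0$, the singular values of $K_0+\sqrt{T/k}\,W'$ have law $\mathcal L_T(a)$.

Construct $M^+,E^+,K_0^+,a^+$ for $\mathbb P^+$ from the same random variables. Only one row of $Z_1$ changes, so $M^+-M$ has rank at most one and $E^+-E$ has rank at most two. The two functions of $E$ in $K_0$ are analytic near $[m,1/m]$. By Cauchy's formula, their increments are contour integrals of bounded resolvent differences of rank at most two, so they have bounded nuclear norm. Mirsky's inequality gives, with high probability,
$$\|a-a^+\|_1\le\|K_0-K_0^+\|_*\le C.$$

By Theorem A.1, $\nu_a$ and $\nu_{a^+}$ converge to the same law $\nu$, which does not depend on the source laws. The largest entries of $a$ and $a^+$ converge to $L_0=\max\operatorname{supp}\nu$. Since $\mu=\nu\boxplus\mathrm{sc}_T$, Lemmas C.2 and B.2 show that, with high probability, the whole segment from $a$ to $a^+$ satisfies (4), with fixed $t<T$, $L$ and $\delta$.

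Condition on the intersection of these events, which does not involve $W'$. By Theorem 4.1 and convexity, the two conditional laws of $(r_1,\dots,r_k)$ have divergence at most $C'$ in both directions. They differ from the unconditional laws by $o(1)$ in total variation.

For any two laws $P,P'$ and any event $B$,
$$P(B)\log\frac1{P'(B)}\le\mathrm{KL}(P\|P')+\log2,\qquad P(B)+P'(B^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$
The first inequality gives mutual contiguity, and the second gives (3). ∎

### C.3 Proof of Corollary 3.2

An invariant rule depends only on the two row spaces. For Gaussian sources their joint law is invariant under $O(N)$, and this group acts transitively on pairs of subspaces with given principal angles. The conditional law of the row spaces given $(r_j)$ is therefore the same under $\mathbb P$ and $\mathbb P^+$. The rule is thus a randomized function of $(r_j)$, and (3) applies.

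Now give every source the non-Gaussian law $(1-N^{-3})\mathcal N(0,1)+N^{-3}\mathrm{Lap}$, where $\mathrm{Lap}$ is the unit-variance Laplace law. This changes each data distribution by at most $2kN^{-2}\to0$ in total variation, so (3) persists. ∎
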